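\documentclass[11pt]{article}
\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Solve}{\mathrm{Solve}}

\title{Oracle Complexity of Convex Optimization\\ with Tridiagonal Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard lower bounds for first-order and second-order smooth convex
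optimization start from a function with a tridiagonal Hessian, and rotate it to
defeat the algorithm at hand. We ask what remains of these bounds if the
adversary may not rotate, but may choose any convex function with a tridiagonal
Hessian. We show that the complexity drops from polynomial to polylogarithmic:
a deterministic algorithm minimizes every such smooth function to accuracy
$\epsilon$ with $\mathrm{polylog}(1/\epsilon)$ gradient evaluations, regardless
of the dimension. At the price of logarithmic factors in the dimension, the
result extends to nonsmooth functions, and to variables which interact along an
arbitrary known tree.
\end{abstract}

\section{Introduction}

Suppose we wish to minimize a convex function $f:\reals^d\to\reals$ to accuracy
$\epsilon$, starting at a point $\bw_1$ within distance $D$ of a minimizer
$\bw^*$. The oracle complexity of this task is the number of points at which $f$
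and its derivatives must be evaluated in the worst case \citep{NY83}. For
functions with $\mu_1$-Lipschitz gradients and $\mu_2$-Lipschitz Hessians in
high dimension, \citet{ASS17} showed that a deterministic method with access to
Hessians needs
\begin{equation}\label{eq:lbconvex}
\Omega\left(\min\left\{\sqrt{\frac{\mu_1D^2}{\epsilon}}~,~
\left(\frac{\mu_2D^3}{\epsilon}\right)^{2/7}\right\}\right)
\end{equation}
queries. If $f$ is also $\lambda$-strongly convex and $\epsilon$ is small, their
bound is
\begin{equation}\label{eq:lbstrong}
\Omega\left(\min\left\{\sqrt{\frac{\mu_1}{\lambda}}~,~
\left(\frac{\mu_2D}{\lambda}\right)^{2/7}\right\}
+\log\log\frac{\lambda^3}{\mu_2^2\epsilon}\right).
\end{equation}

The proofs have two ingredients. One is a chain: a variant of
$\sum_i|w_i-w_{i+1}|^3-w_1$, in which each coordinate interacts only with its two
neighbors, so that the Hessian is tridiagonal. The other is a rotation, which
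keeps the algorithm from knowing in which basis this is so. The chain is fixed,
and everything the algorithm has to discover lies in the rotation. Here we
reverse these roles. \emph{If the basis is known, but the adversary may choose
any convex function with a tridiagonal Hessian, does a polynomial lower bound
survive?}

For quadratics the answer is clearly no, as four gradients determine a
tridiagonal quadratic up to a constant. In general, however, we face a function
\begin{equation}\label{eq:chain}
f(\bw)=\sum_{i=1}^{d-1}\psi_i(w_i,w_{i+1})
\end{equation}
built from $d-1$ unknown bivariate functions. A few queries give only a crude
picture of each, and errors accumulate along the chain. Moreover, only the sum is
assumed convex, and the oracle does not report on individual summands. One can
still approximate a Hessian by a few gradient differences, so a reasonable guess
is that the structure buys the second-order rates above and nothing more.

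We show that it buys much more. In any dimension, a convex function of the form
(\ref{eq:chain}) with $\mu_1$-Lipschitz gradients can be minimized with
\[
\log^{\Ocal(1)}\left(\frac{\mu_1D^2}{\epsilon}\right)
\]
gradient evaluations. In the strongly convex case, the factor
$\sqrt{\mu_1/\lambda}$ of accelerated gradient descent becomes a power of
$\log(\mu_1/\lambda)$. The algorithm is deterministic, and neither uses Hessians
nor assumes that they exist. Three consequences are worth noting:
\begin{itemize}
\item The rotation cannot be dispensed with. No choice of the links $\psi_i$,
even one tailored to the algorithm, gives a polynomial lower bound without it.
\item Lower bounds are often proved first for zero-respecting methods, which
leave a coordinate at zero until it appears in some derivative \citep{CDHS20}.
For these methods the unrotated chain is already hard. They are therefore
exponentially slower than necessary on the class (\ref{eq:chain}).
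\item By Eq.~(\ref{eq:lbstrong}), a general method can beat
$\sqrt{\mu_1/\lambda}$ only by depending polynomially on $D$. For chains, both
dependencies can be made polylogarithmic at once.
\end{itemize}
We also prove a version in which the chain is replaced by any tree, and $f$ need
not be smooth. Our powers of the logarithm are large, and we do not propose the
algorithm as a practical one.

\subsection*{Related Work}

The quadratic chain is the classical hard instance for first-order methods
\citep{Nes04}. The higher-order chain of \citet{ASS17} has since been adapted to
strongly convex problems of every order \citep{KS20}, and to inexact or
infrequent Hessians \citep{CLLLZ26,ZCLZ26}. The exponent $2/7$ is attained by
the method of \citet{MS13}, and without logarithmic overhead by those of
\citet{CHJJS22} and \citet{KG22}.

That a sparse matrix of derivatives can be estimated from a few differences was
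observed by \citet{CPR74}. Beyond this, the best published guarantees we know of
for the class (\ref{eq:chain}), with an oracle for $f$ alone, are those for
general convex functions: the polynomial rates above, or
$\Ocal(d\log(1/\epsilon))$ queries by cutting planes.

More is known when one is given \emph{convex} summands, each with its own oracle.
\citet{DJLPY22}, who mention the chain as a motivating example, need
$\Ocal(d\log(d/\epsilon))$ queries to individual summands (see also
\citealp{GLPSWY24}). Their queries are chosen one after another, so this does not
translate into a small number of full gradients. They also note that
interior-point methods take $\tilde{\Ocal}(\sqrt d)$ iterations in that model.
Whether a convex sum can be rewritten with convex summands was studied by
\citet{GT84}. For trees it can, and we include a proof. However, our oracle does
not reveal such a decomposition, and we use it only in the analysis.

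Several elements of the algorithm are borrowed. The order of elimination is that
of cyclic reduction \citep{Hoc65} and parallel tree contraction \citep{MR85}.
Dynamic programming on a grid around a trial trajectory appears in
\citet{HCKM71}, and refining a grid around the current solution is the basis of
the method of \citet{HS90} for separable objectives. Geometrically spaced tables
are standard in approximation schemes for dynamic programs \citep{HKLOS14}.
Gaining a fixed fraction of the gap from a shrunken copy of the problem is a form
of iterative refinement, as used for decomposable submodular functions by
\citet{AKMSV21}. The part we believe to be new is a way of interpolating between
table entries which loses essentially nothing, whatever the hidden convex summands
are (Lemma~\ref{lem:sweep}).

\section{Main Results}

We begin with chains, for which our bounds do not depend on the dimension, and
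then turn to trees. Throughout, the oracle returns a gradient of $f$, or an
arbitrary subgradient if $f$ is not differentiable. Function values are not
needed. The algorithm knows the parameters in each statement, $\norm{\cdot}$ is
the Euclidean norm, and $c$ is a universal constant.

\subsection{Tridiagonal Hessians}

Call $f$ a \emph{chain function} if it has the form (\ref{eq:chain}) for some
real-valued $\psi_i$. If $f$ is twice continuously differentiable, this says
exactly that $\nabla^2f(\bw)$ is tridiagonal for all $\bw$.

\begin{theorem}\label{thm:strong}
There is a deterministic algorithm with the following property. Let $f$ be a
$\lambda$-strongly convex chain function with $\mu_1$-Lipschitz gradients, let
$\kappa=\mu_1/\lambda$, and suppose that $\norm{\bw_1-\bw^*}\le D$ and
$0<\epsilon\le\mu_1D^2$. Then the algorithm finds $\bw$ with
$f(\bw)-f(\bw^*)\le\epsilon$ using at most
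\[
c\cdot\log^{19}(2\kappa)\cdot\log\left(\frac{2\kappa\mu_1D^2}{\epsilon}\right)
\]
oracle queries.
\end{theorem}

\begin{theorem}\label{thm:convex}
There is a deterministic algorithm with the following property. Let $f$ be a
convex chain function with $\mu_1$-Lipschitz gradients and a minimizer $\bw^*$,
and suppose that $\norm{\bw_1-\bw^*}\le D$ and $0<\epsilon\le\mu_1D^2$. Then the
algorithm finds $\bw$ with $f(\bw)-f(\bw^*)\le\epsilon$ using at most
\[
c\cdot\log^{20}\left(\frac{2\mu_1D^2}{\epsilon}\right)
\]
oracle queries.
\end{theorem}

The functions used to prove Eq.~(\ref{eq:lbstrong}) and Eq.~(\ref{eq:lbconvex})
are rotations of functions covered by these two theorems. Thus, knowing the basis
makes an exponential difference.

If Hessians are available and $\mu_2$-Lipschitz, we can run the first algorithm
to accuracy of order $\lambda^3/\mu_2^2$, after which cubic-regularized Newton
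steps converge quadratically \citep{Nes08}. The resulting counterpart of
Eq.~(\ref{eq:lbstrong}) is
\[
\Ocal\left(\log^{19}(2\kappa)\cdot\log\left(2\kappa+\frac{\mu_2D}{\lambda}\right)
+\log\log\frac{\lambda^3}{\mu_2^2\epsilon}\right).
\]

\subsection{Trees and Nonsmooth Functions}

Let $\Tcal$ be a tree on $\{1,\ldots,d\}$, where $d\ge2$. We say that $f$ has
\emph{pattern} $\Tcal$ if $f(\bw)=\sum_{\{a,b\}}\psi_{ab}(w_a,w_b)$ for some
real-valued $\psi_{ab}$, the sum being over the edges of $\Tcal$. Forests are
included, since edges may be added freely.

\begin{theorem}\label{thm:tree}
There is a deterministic algorithm with the following property. Let $f$ be convex
with a known pattern $\Tcal$ and a minimizer $\bw^*$, where
$\norm{\bw_1-\bw^*}\le D$. Suppose that either
\begin{itemize}
\item $f$ is $\mu_0$-Lipschitz, and $\Delta=\mu_0D$; or
\item $f$ has $\mu_1$-Lipschitz gradients, and $\Delta=\mu_1D^2$.
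\end{itemize}
Then for $0<\epsilon\le\Delta$, the algorithm finds $\bw$ with
$f(\bw)-f(\bw^*)\le\epsilon$ using at most $c\cdot\log^{20}(d\Delta/\epsilon)$
oracle queries.
\end{theorem}

The degrees of $\Tcal$ are unrestricted. All three algorithms consist of linear
interpolation and bisection along segments, and their arithmetic cost is nearly
linear in $d$.

Our proof depends on the fact that a single coordinate disconnects a tree. We do
not know whether a polylogarithmic bound holds for pentadiagonal Hessians, nor
what the correct power of the logarithm is for tridiagonal ones.

\section{Proof Ideas}

Consider a chain, shifted so that the current point is $\zero$ and
$f(\zero)=0$. It suffices to recover a constant fraction of the optimal decrease.
Freezing some coordinates splits the chain into independent intervals, and a
single query serves all of them. This suggests bisecting on the middle coordinate
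and solving the two halves recursively. But every level then multiplies the cost,
and there are $\log d$ levels. For the costs to add instead, we would like to
solve each interval in advance for a small table of endpoint values, and
interpolate when other values are needed.

The difficulty is that interpolation can be very costly. The two endpoints of an
interval may be tightly coupled, so that only a thin sliver of endpoint pairs is
cheap, and a coarse table will miss it. Nor can we search for the cheap pairs
directly. Adding a function of $w_i$ to one summand in (\ref{eq:chain}) and
subtracting it from the next leaves the oracle unchanged, so the cost of an
interval can be compared only between vectors with the same endpoints.

We get around this by competing against a mixture. Let $\bh$ be an unknown good
vector, and let $\bg$ be our current guess, which we call the \emph{guide}. We aim
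for a vector with the endpoints of $\beta\bg+\gamma\bh$ and with cost at most
$\beta f(\bg)+\gamma f(\bh)$. This target is linear in $(\beta,\gamma)$, so
perturbing these weights with mean zero is free. If small perturbations can move
the endpoints onto table entries, then interpolation loses nothing. We have two
weights and two endpoints $a,b$, and what matters is how the ratios $h_a/g_a$ and
$h_b/g_b$ compare:
\begin{itemize}
\item If they are far apart, the weights control the two endpoints
independently. A geometric grid on each endpoint then suffices. This table does
not depend on the guide, so it is computed only once.
\item If they are close, the endpoints lie near the line spanned by
$(g_a,g_b)$, at an offset proportional to $\gamma$. A grid which is geometric in
this offset then suffices. This table depends on the guide, but all its entries
can be computed using the same guide.
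\end{itemize}
The algorithm cannot tell which case holds, so it tries both tables. One pass
over the subintervals produces a new guide, whose excess cost is smaller by a
factor of $\beta$. Logarithmically many passes therefore give one entry of a table
of the first kind, and these tables are built from short intervals to long ones.

\section{Proof of Thm.~\ref{thm:strong}}

Most of the work goes into the following proposition. We prove it for trees, as
it is also used for Thm.~\ref{thm:tree}.

\begin{proposition}\label{prop:main}
Let $F:\reals^d\to\reals$ be convex with a known pattern $\Tcal$, and suppose that
$F(\zero)=0$ and that $F$ is $1$-Lipschitz on $[-2,2]^d$. For any $\eta\in(0,1]$,
a deterministic algorithm making $\Ocal(\log^{19}(d/\eta))$ queries finds
$\by\in[-1,1]^d$ such that
\[
F(\by)~\le~\frac14\min_{\bh\in[-1,1]^d}F(\bh)+\eta .
\]
\end{proposition}

We first decompose the function (Subsection~\ref{sub:decomp}) and the tree
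(Subsection~\ref{sub:cells}). The algorithm is described in
Subsection~\ref{sub:alg} and analyzed in Subsection~\ref{sub:analysis}. In
Subsection~\ref{sub:dim} we deduce the theorem.

\subsection{A Hidden Convex Decomposition}\label{sub:decomp}

\begin{lemma}\label{lem:decomp}
We can write $F=\sum_e\phi_e$, where $e$ ranges over the edges of $\Tcal$, and
each $\phi_e$ is convex, depends only on the two coordinates of $e$, and satisfies
$\phi_e(\zero)=0$.
\end{lemma}

\begin{proof}
Suppose first that $F$ is any convex $C^2$ function with
$\partial_a\partial_bF=0$ for all distinct non-adjacent $a,b$. If $a$ is a leaf
with neighbor $b$, then $\partial_aF$ depends only on $(x_a,x_b)$, and hence so
does $F-F|_{x_a=0}$. Removing leaves one at a time, we get $F=\sum_e\psi_e$ with
bivariate $C^2$ functions $\psi_e$. Write
$q_e(\bx,\bv)=\bv^\top\nabla^2\psi_e(\bx)\bv$.

Root the tree. For an edge $e$ joining a vertex $a$ to its parent $b$, let $E_e$
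consist of $e$ and all edges below $a$, and define
\[
r_e(t)=\inf\Big\{\sum_{e'\in E_e}q_{e'}(\bx,\bv)~:~x_b=t,~v_b=1\Big\}.
\]
This function is upper semicontinuous. It is also locally bounded, because
\[
-\sum_{e'\notin E_e}q_{e'}(t\be_b,\be_b)~\le~r_e(t)~\le~q_e(t\be_b,\be_b),
\]
where $\be_b$ is a standard basis vector. (For the lower bound, set $\bx$ and
$\bv$ to zero outside the vertices of $E_e$, and use $\nabla^2F\succeq0$.) Hence
there is a function $\omega_e$ with locally Lipschitz derivative such that
$\omega_e''=r_e$ almost everywhere.

Let $B(a)$ be the set of edges joining $a$ to its children, and put
\[
\phi_e(\bx)=\psi_e(\bx)+\sum_{e'\in B(a)}\omega_{e'}(x_a)-\omega_e(x_b).
\]
The subtrees $E_{e'}$ with $e'\in B(a)$ share only the vertex $a$, so we can take
the infimum over each of them separately. This gives
\[
q_e(\bx,\bv)+\sum_{e'\in B(a)}r_{e'}(x_a)v_a^2~\ge~r_e(x_b)v_b^2
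\]
when $v_a,v_b\ne0$, and by continuity for all $\bv$. Along any line, $\phi_e$
thus has a locally Lipschitz derivative and an almost everywhere nonnegative
second derivative, so it is convex. The difference $F-\sum_e\phi_e$ equals
$\sum_{e\in B(o)}\omega_e(x_o)$, where $o$ is the root. This is convex, since
$\nabla^2F\succeq0$ implies $\sum_{e\in B(o)}r_e\ge0$, and we add it to one of
the edges at $o$.

For general $F$, the mixed second differences in non-adjacent coordinates vanish,
and this is preserved by mollification. So each mollification $F^\delta$ has a
decomposition as above. After subtracting their tangent planes at $\zero$, the
summands are nonnegative and add up to $F^\delta$ minus its tangent plane. They
are therefore locally bounded, uniformly as $\delta\to0$. Along a subsequence,
they converge to convex functions vanishing at $\zero$, and the tangent planes of
$F^\delta$ converge to a linear function. Distributing the latter among the edges
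completes the proof.
\end{proof}

\subsection{Cells}\label{sub:cells}

We define trees $\Tcal_j$ on shrinking vertex sets $S_j$, starting from
$\Tcal_0=\Tcal$. At least half the vertices of $\Tcal_{j-1}$ have degree at most
two. As trees are bipartite, there is an independent set $M_j$ of such vertices
with $|M_j|\ge|S_{j-1}|/4$. Delete $M_j$, and join the two neighbors of each
deleted vertex of degree two. This gives $\Tcal_j$. The process ends with
$S_L=\emptyset$ for some $L=\Ocal(\log d)$. By induction, two vertices are adjacent
in $\Tcal_j$ if and only if the path between them in $\Tcal$ has no inner vertex
in $S_j$.

For $m\in M_j$, the \emph{cell} with \emph{center} $m$ and \emph{rank} $j$ is the
component $C$ of $\Tcal\setminus S_j$ containing $m$. Its \emph{boundary}
$\partial C$ is the set of vertices outside $C$ with a neighbor in $C$. Its
\emph{children} are the components of $C\setminus\{m\}$. For a chain, the cells
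are simply nested intervals. We will use the following facts:
\begin{itemize}
\item Since $M_j$ is independent, $m$ is the only vertex of $S_{j-1}$ in $C$, and
$\partial C$ is the set of neighbors of $m$ in $\Tcal_{j-1}$. So
$|\partial C|\le2$.
\item If $|\partial C|=2$, the two boundary vertices are adjacent in $\Tcal_j$. We
fix a proper red--blue coloring of each $\Tcal_j$, so that such a cell has one red
and one blue boundary vertex.
\item Each child is a cell of smaller rank, centered at its last deleted vertex.
Its boundary is either $\{m\}$ or $\{a,m\}$ with $a\in\partial C$. As $\Tcal$ has
no cycles, at most two children are of the second kind.
\item The only cell of rank $L$ is the whole tree.
\end{itemize}

Let $F_C$ be the sum of $\phi_e$ over the edges with at least one endpoint in $C$.
It depends only on the coordinates in $C\cup\partial C$, and both $F_C$ and
$F-F_C$ are convex. Moreover, $F-F_C$ does not depend on the coordinates in $C$.
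So \emph{once the values on $\partial C$ are fixed}, $F_C$ differs from $F$ by a
constant, and the oracle provides its subgradients. We extend vectors on
$C\cup\partial C$ by zero when convenient, and call a vector \emph{bounded} if its
entries lie in $[-1,1]$.

\subsection{The Algorithm}\label{sub:alg}

Set
\[
\sigma=\frac{1}{500L^2},\qquad\tau=\frac{\eta}{50L\,4^Ld},
\]
and let $\Gamma$ consist of the numbers $\pm\tau(1+\sigma)^i$, for $i=0,1,\ldots$
up to the first $i$ with $\tau(1+\sigma)^i\ge3$. Note that $0\notin\Gamma$.
Writing $\Lambda=\log(d/\eta)$, we have $|\Gamma|=\Ocal(L^2\Lambda)$.

\paragraph{Tables.}
A table for a cell $C$ is a family of vectors on $C\cup\partial C$, called entries.
There are two kinds.
\begin{itemize}
\item The \emph{fixed table} has an entry for each index
$\zeta\in\Gamma^{\partial C}$, whose boundary values are $\zeta$.
\item Suppose $C$ has a red boundary vertex $p$ and a blue one $q$, and $\bg$ is a
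vector with $g_p,g_q\ne0$. The \emph{guided table} has an entry for each index
$(s,v)\in\Gamma^2$, whose values at $p$ and $q$ are $s\,g_p$ and $(s+v)g_q$.
\end{itemize}
We extend a table to all indices with coordinates in $[-3,3]$ by piecewise affine
interpolation, splitting each rectangle of $\Gamma^2$ into two triangles. The
boundary values are an invertible linear function of the index. So interpolation
gives a vector with prescribed boundary values, provided their index is in range.

\paragraph{The procedure $\Solve(C,\zeta)$.}
The input is a cell $C$ with center $m$, whose children already have tables, and
arbitrary boundary values $\zeta$. The \emph{trivial vector} equals $\zeta$ on
$\partial C$ and zero on $C$. If $\zeta$ is not bounded, we return the trivial
vector.

Otherwise, choose a value $x\in[-1,1]$ for $m$ and one available table for each
child. Together with $\zeta$, the value $x$ determines the boundary values of all
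children, and we fill in each child by interpolation. If all indices are in range
and the resulting vector is bounded, we call it a \emph{candidate}.

There are at most four ways to choose the tables. For each, the vector is a
piecewise affine function of $x$ with $\Ocal(|\Gamma|)$ pieces. Indeed, a line
passes through $\Ocal(|\Gamma|)$ triangles, and all children with boundary $\{m\}$
share the same breakpoints. So the candidates form a union of $\Ocal(|\Gamma|)$
segments.

Take the trivial vector as the incumbent. For each segment in turn, minimize $F_C$
over it, and then replace the incumbent by the minimizer of $F_C$ on the segment
joining it to the result. All these vectors have boundary values $\zeta$, so each
minimization can be done by bisection on the sign of a directional subgradient.
With $\Ocal(\Lambda)$ steps per bisection, the errors add up to at most $\tau$. The
output $\by$ is bounded, has boundary values $\zeta$, and satisfies
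\begin{equation}\label{eq:solve}
F_C(\by)\le F_C(\by')+\tau\qquad\text{for every candidate }\by'.
\end{equation}

\paragraph{Building the fixed tables.}
For $k=1,\ldots,L$, for each cell $K$ of rank $k$, and for each
$\zeta\in\Gamma^{\partial K}$, let $\bg$ be the trivial vector. If $\zeta$ is
bounded, repeat the following \emph{sweep} $N=\lceil\log_8(2\sqrt d/\tau)\rceil$
times:
\begin{enumerate}
\item Discard all guided tables. In order of increasing rank, visit each cell
$C\subsetneq K$ which has two boundary vertices, with $\bg$ nonzero at both.
Compute its guided table by calling $\Solve$ on the boundary values of each entry.
\item Replace $\bg$ by $\Solve(K,\zeta)$.
\end{enumerate}
The final $\bg$ is the entry of index $\zeta$ in the fixed table of $K$. The cell of
rank $L$ has no boundary, so its table has a single entry, which is our output.
Note that in every table, an entry with bounded boundary values is bounded.

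\begin{lemma}\label{lem:count}
The algorithm can be implemented with $\Ocal(\Lambda^{19})$ queries.
\end{lemma}

\begin{proof}
Cells of rank $j$ are distinct components of $\Tcal\setminus S_j$. Hence one query
serves a bisection step in all of them, as long as they require the same values at
shared boundary vertices.

To ensure this at rank $k$, go over the bounded pairs
$(\zeta_1,\zeta_2)\in\Gamma^2$, giving the red vertices of $\Tcal_k$ the value
$\zeta_1$ and the blue ones $\zeta_2$. This covers all bounded indices of all cells
of rank $k$. For a given pair, the guides of these cells agree on shared vertices,
so they are restrictions of one vector $\bg$. Within a sweep, the entries of index
$(s,v)$ at rank $j$ require the value $s\,g_p$ at each red boundary vertex $p$, and
$(s+v)g_q$ at each blue one $q$. These requirements are consistent too.

We therefore have at most $L|\Gamma|^2N$ simultaneous sweeps. Each makes at most
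$L|\Gamma|^2$ simultaneous calls to $\Solve$, and each call uses
$\Ocal(|\Gamma|\Lambda)$ queries. The total is
$\Ocal(L^2|\Gamma|^5\Lambda^2)=\Ocal(L^{12}\Lambda^7)=\Ocal(\Lambda^{19})$.
\end{proof}

\subsection{Quality of the Tables}\label{sub:analysis}

For $0\le j\le L$, define
\[
t_j=\frac12-\frac{j}{4L},\qquad\eta_j=5\cdot4^j\tau .
\]
The next lemma says that an entry of a fixed table is nearly as good as convexity
guarantees a shrunken vector $t_j\bh$ to be.

\begin{lemma}\label{lem:fixed}
Let $C$ be a cell of rank $j$, and let $\by$ be an entry of its fixed table. If
$\norm{\bh}_\infty\le2-j/L$ and $t_j\bh$ agrees with $\by$ on $\partial C$, then
\[
F_C(\by)\le t_jF_C(\bh)+\eta_j|C| .
\]
\end{lemma}

For $j=L$ this reads $F(\by)\le\frac14F(\bh)+\eta_Ld$ for all $\bh\in[-1,1]^d$.
Since $\eta_Ld\le\eta$, Lemmas~\ref{lem:count} and~\ref{lem:fixed} together prove
Proposition~\ref{prop:main}.

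We prove Lemma~\ref{lem:fixed} by induction on the rank. Assume that it holds for
all ranks below $k$, and consider one sweep in a cell $K$ of rank $k$, with a
bounded guide $\bg$. Put
\[
\beta_0=\frac1{8L},\qquad\gamma_0=(1-\beta_0)t_k .
\]
As $t_k+2\beta_0=t_{k-1}$ and $\gamma_0\ge7/32$, we have
\begin{equation}\label{eq:weights}
|\beta-\beta_0|+|\gamma-\gamma_0|\le\beta_0
\quad\Longrightarrow\quad
\beta\ge0,~~\gamma\ge\frac1{12},~~\beta+\gamma\le t_{k-1}\le\frac12 .
\end{equation}
For a cell $C\subseteq K$ of rank $j$, call a triple $(\beta,\gamma,\bh)$
\emph{admissible} if
\begin{enumerate}
\item[(a)] $|\beta-\beta_0|+|\gamma-\gamma_0|\le7(k-j)\sigma$;
\item[(b)] $\norm{\bh}_\infty\le2-j/L$;
\item[(c)] $g_a\ne0$ and $|h_a/g_a|\le4+2(k-j)/L$ for all $a\in\partial C$.
\end{enumerate}

\begin{lemma}\label{lem:sweep}
Let $(\beta,\gamma,\bh)$ be admissible for a cell $C\subseteq K$ of rank $j$, and
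let $\zeta$ be the restriction of $\beta\bg+\gamma\bh$ to $\partial C$. Then, with
the tables of the current sweep, $\by=\Solve(C,\zeta)$ satisfies
\[
F_C(\by)\le\beta F_C(\bg)+\gamma F_C(\bh)+\tfrac12\eta_j|C| .
\]
\end{lemma}

\begin{proof}
We use induction on $j$. Let $m$ be the center of $C$, and let
$\bu=\beta\bg+\gamma\bh$, which is bounded by Eq.~(\ref{eq:weights}). We claim that
each child $C'$ has a table whose interpolation $\by'$ at the boundary values of
$\bu$ is defined, is bounded, and satisfies
\begin{equation}\label{eq:child}
F_{C'}(\by')\le\beta F_{C'}(\bg)+\gamma F_{C'}(\bh)+\eta_{j-1}|C'|+5\tau .
\end{equation}

The claim implies the lemma. Indeed, these vectors make up a candidate with
$x=u_m$. Every edge counted in $F_C$ either is counted in exactly one $F_{C'}$, or
joins $m$ to $\partial C$. On an edge of the latter kind the candidate equals $\bu$,
and $\phi_e(\bu)\le\beta\phi_e(\bg)+\gamma\phi_e(\bh)$, since $\phi_e$ is convex and
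vanishes at $\zero$. There are fewer than $|C|$ children, so by
Eq.~(\ref{eq:solve}) the total error is at most
$(\eta_{j-1}+5\tau)|C|\le\frac12\eta_j|C|$. In particular, the lemma holds for
$j=1$, where there are no children.

To prove the claim, fix a child $C'$, of rank $j'<j$. Interpolating at an index with
coordinates $c_i$ amounts to taking the expectation of the entry at a random grid
index with coordinates $c_i'$. Here $\E c_i'=c_i$, and $c_i'$ is an endpoint of a
fixed interval between consecutive points of $\Gamma$ which contains $c_i$. Thus
\begin{equation}\label{eq:round}
c_i'=(1+\theta_i)c_i+\nu_i,\qquad|\theta_i|\le\sigma,\quad|\nu_i|\le2\tau,
\quad\E\theta_i=\E\nu_i=0,
\end{equation}
where we take $\theta_i=0$ if the interval is $[-\tau,\tau]$, and $\nu_i=0$
otherwise. We will choose the table so that the random entry agrees on
$\partial C'$ with
\[
\beta'\bg+\gamma'\bh+\br,
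\]
where $\br$ is supported on $\partial C'$, and
\begin{equation}\label{eq:rep}
\E(\beta',\gamma',\br)=(\beta,\gamma,\zero),\quad
|\beta'-\beta|+|\gamma'-\gamma|\le49L\sigma,\quad
\norm{\br}_\infty\le4\tau,\quad\norm{\br}\le5\tau .
\end{equation}
Write $\rho_a=h_a/g_a$ whenever $g_a\ne0$.

\medskip\noindent\textbf{Case 1: $\partial C'=\{m\}$.}
We use the fixed table, at index $c_1=u_m$. Take
$(\beta',\gamma')=(1+\theta_1)(\beta,\gamma)$ and $r_m=\nu_1$.

\medskip\noindent\textbf{Case 2: $\partial C'=\{a,m\}$, and either $g_m=0$ or
$|\rho_m-\rho_a|>1/L$.}
We use the fixed table, at index $(c_1,c_2)=(u_a,u_m)$. Since $a\in\partial C$,
condition (c) gives $|\rho_a|\le6$. Hence $s=u_a/g_a=\beta+\gamma\rho_a$ satisfies
$|s|\le3$. Let $\chi=1/(\rho_m-\rho_a)$ if $g_m\ne0$, and $\chi=0$ otherwise, so
that $|\chi|\le L$. The vector $(1+\chi\rho_a)\bg-\chi\bh$ equals $g_a$ at $a$ and
vanishes at $m$. We may therefore take $(r_a,r_m)=(\nu_1,\nu_2)$ and
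\[
(\beta',\gamma')=(1+\theta_2)(\beta,\gamma)
+(\theta_1-\theta_2)\,s\,(1+\chi\rho_a,\,-\chi).
\]
The weights change by at most $\sigma/2+6\sigma(1+7L)\le49L\sigma$ in total.

\medskip\noindent\textbf{Case 3: $\partial C'=\{a,m\}$, $g_m\ne0$, and
$|\rho_m-\rho_a|\le1/L$.}
We use the guided table. Let $p$ and $q$ be the red and blue boundary vertices of
$C'$. By (c),
\begin{equation}\label{eq:ratio}
|\rho_p|,|\rho_q|~\le~4+\frac{2(k-j)+1}{L}~\le~6 .
\end{equation}
The index is $(c_1,c_2)=(s,v)$, where $s=\beta+\gamma\rho_p$ and
$v=\gamma(\rho_q-\rho_p)$. Both lie in $[-3,3]$. Take
\[
\beta'=\beta+\theta_1s-\theta_2\gamma\rho_p,\qquad\gamma'=(1+\theta_2)\gamma,
\qquad(r_p,r_q)=\big(\nu_1g_p,\,(\nu_1+\nu_2)g_q\big).
\]
Then $\beta'+\gamma'\rho_p=(1+\theta_1)s$ and
$\gamma'(\rho_q-\rho_p)=(1+\theta_2)v$, as Eq.~(\ref{eq:round}) requires. In this
case the weights change by at most $3\sigma+3\sigma+\sigma/2\le7\sigma$.

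\medskip
This establishes Eq.~(\ref{eq:rep}) in all cases. Since
$7L\sigma+49L\sigma\le\beta_0$, Eq.~(\ref{eq:weights}) applies to
$(\beta',\gamma')$. Put $\bh'=\bh+\br/\gamma'$. Then
$\norm{\bh'-\bh}_\infty\le48\tau\le1/L$, and so $\norm{\bh'}_\infty\le2-j'/L$. The
random entry, which we denote by $\bz$, agrees with $\beta'\bg+\gamma'\bh'$ on
$\partial C'$. It is therefore bounded, and so is $\by'=\E\bz$. We next show that
\begin{equation}\label{eq:entry}
F_{C'}(\bz)\le\beta'F_{C'}(\bg)+\gamma'F_{C'}(\bh')+\eta_{j'}|C'| .
\end{equation}

In Cases 1 and 2, consider $(\beta'\bg+\gamma'\bh')/t_{j'}$. As
$\beta'+\gamma'\le t_{k-1}\le t_{j'}$, this is a convex combination of $\zero$,
$\bg$ and $\bh'$, so its entries are at most $2-j'/L$ in absolute value. Applying
Lemma~\ref{lem:fixed} to it at rank $j'<k$, and using the convexity of $F_{C'}$, we
get Eq.~(\ref{eq:entry}).

In Case 3, the triple $(\beta',\gamma',\bh')$ is admissible for $C'$. Condition (a)
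holds because the weights moved by at most $7\sigma$, and (b) was checked above.
Condition (c) follows from Eq.~(\ref{eq:ratio}), since replacing $\bh$ by $\bh'$
changes each ratio by at most $4\tau/\gamma'\le1/L$. The entry $\bz$ was produced by
$\Solve$ in the current sweep, so the induction on $j$ gives Eq.~(\ref{eq:entry}).

It remains to take expectations. The weights $\gamma'/\gamma$ define a probability
distribution under which $\bh'$ has mean $\bh$. Jensen's inequality for the convex
function $F-F_{C'}$, followed by the Lipschitz property of $F$, yields
\[
\E\big[\gamma'F_{C'}(\bh')\big]-\gamma F_{C'}(\bh)
~\le~\E\big[\gamma'(F(\bh')-F(\bh))\big]~\le~\E\norm{\br}~\le~5\tau .
\]
Together with $F_{C'}(\by')\le\E F_{C'}(\bz)$, $\E\beta'=\beta$ and
Eq.~(\ref{eq:entry}), this proves Eq.~(\ref{eq:child}).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fixed} for rank $k$]
Let $K$ have rank $k$, let $\norm{\bh}_\infty\le2-k/L$, and suppose that $t_k\bh$
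has boundary values $\zeta\in\Gamma^{\partial K}$. Then $\zeta$ is bounded, and
every guide $\bg$ arising in the computation of this entry is bounded and equals
$\zeta$ on $\partial K$. For $a\in\partial K$ we thus have $g_a\ne0$ and
$h_a/g_a=1/t_k\le4$. So $(\beta_0,\gamma_0,\bh)$ is admissible for $K$, and
$\beta_0\bg+\gamma_0\bh$ has boundary values $\zeta$.

Write $X(\bg)=F_K(\bg)-t_kF_K(\bh)$. By Lemma~\ref{lem:sweep}, the next guide
$\bg^+$ satisfies
\[
X(\bg^+)\le\beta_0X(\bg)+\tfrac12\eta_k|K| .
\]
For the first guide, $X(\bg)\le F_K(\bg)-F_K(t_k\bh)\le2\sqrt d$, because $\bg$ and
$t_k\bh$ are bounded and have the same boundary values. As $\beta_0\le1/8$, after
$N$ sweeps we have $X(\bg)\le\tau+\frac47\eta_k|K|\le\eta_k|K|$.
\end{proof}

\subsection{Removing the Dependence on the Dimension}\label{sub:dim}

We now return to the setting of Thm.~\ref{thm:strong}.

\begin{lemma}\label{lem:step}
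Let $f:\reals^n\to\reals$ be a $\lambda$-strongly convex chain function with
$\mu_1$-Lipschitz gradients. Given $\bz$, we can use $\Ocal(\log^{19}(2n\kappa))$
queries to find $\bz^+$ with $f(\bz^+)-\min f\le\frac78(f(\bz)-\min f)$.
\end{lemma}

\begin{proof}
We may assume that $\nabla f(\bz)\ne\zero$, and also that $n\ge2$, by adding a dummy
coordinate $x$ with cost $\lambda x^2/2$. Let $R=\norm{\nabla f(\bz)}/\lambda$, which
bounds the distance from $\bz$ to the minimizer. Define
\[
F(\bu)=\frac{f(\bz+R\bu)-f(\bz)}{A},\qquad A=3\sqrt n\,\mu_1R^2 .
\]
Then $F$ is $1$-Lipschitz on $[-2,2]^n$ and is minimized within $[-1,1]^n$. Writing
$G=f(\bz)-\min f$, we have $\norm{\nabla f(\bz)}^2\le2\mu_1G$, and so
$A\le6\sqrt n\,\kappa^2G$. Apply Proposition~\ref{prop:main} with
$\eta=1/(48\sqrt n\,\kappa^2)$, and let $\bz^+=\bz+R\by$. Then
$f(\bz^+)-f(\bz)\le-G/4+A\eta\le-G/8$.
\end{proof}

We apply the lemma on overlapping windows, whose length depends only on $\kappa$.
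Let $\ell=\lceil\kappa\ln(8\kappa^2)\rceil$, and let $I_1$ and $I_2$ be the sets of
indices congruent to $0$ and to $2\ell$ modulo $4\ell$. Every index is at distance
at least $\ell$ from one of these two sets.

Let $\bz$ be the current point and $r=\norm{\bz-\bw^*}$, so that
$f(\bz)-f(\bw^*)\le\mu_1r^2/2$. For $i=1,2$, let $\by^i$ minimize $f$ among the
vectors agreeing with $\bz$ on $I_i$. This problem splits into independent chains of
length less than $4\ell$, and one query serves all of them. Applying
Lemma~\ref{lem:step} $\Ocal(\log(2\kappa))$ times to each chain, we obtain
$\tilde\by^i$, agreeing with $\bz$ on $I_i$, such that
\[
f(\tilde\by^i)-f(\by^i)\le\frac{f(\bz)-f(\by^i)}{64\kappa^3}.
\]
This takes $\Ocal(\log^{20}(2\kappa))$ queries. By strong convexity,
\[
\norm{\tilde\by^i-\by^i}\le\frac{r}{8\kappa},\qquad
\norm{\by^i-\bw^*}\le\sqrt\kappa\,r .
\]

Next, $\by^i$ is much closer than this to $\bw^*$ away from $I_i$. To see why,
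imagine $\ell$ gradient steps of size $1/\mu_1$ starting at $\by^i$. They end within
distance $(1-1/\kappa)^\ell\sqrt\kappa\,r\le r/(8\kappa)$ of $\bw^*$. On the other
hand, $\nabla f(\by^i)$ is supported on $I_i$, and each partial derivative of $f$
depends only on its own and the adjacent coordinates. So these steps change no
coordinate at distance $\ell$ or more from $I_i$. Restricted to those coordinates,
$\tilde\by^i-\bw^*$ therefore has norm at most $r/(4\kappa)$.

We form the next point by copying each coordinate from a vector $\tilde\by^i$ for
which it is at distance at least $\ell$ from $I_i$. This point is within distance
$r/(2\kappa)$ of $\bw^*$. Starting from $\bw_1$, it follows that
\[
\Ocal\left(1+\frac{\log(\mu_1D^2/\epsilon)}{\log(2\kappa)}\right)
\]
such phases achieve accuracy $\epsilon$. Multiplying by the cost of a phase proves
Thm.~\ref{thm:strong}.

\section{Proof of Thm.~\ref{thm:convex}}

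Let $\lambda=\epsilon/D^2$ and $\hat f(\bw)=f(\bw)+\frac\lambda2\norm{\bw-\bw_1}^2$.
This is a $\lambda$-strongly convex chain function with condition number
$1+\mu_1D^2/\epsilon$. Its minimizer is no farther from $\bw_1$ than $\bw^*$ is. By
Thm.~\ref{thm:strong}, $\Ocal(\log^{20}(2\mu_1D^2/\epsilon))$ queries give a point
$\bw$ with $\hat f(\bw)\le\min\hat f+\epsilon/2$. Hence
\[
f(\bw)~\le~\hat f(\bw)~\le~\hat f(\bw^*)+\frac\epsilon2~\le~f(\bw^*)+\epsilon .
\]

\section{Proof of Thm.~\ref{thm:tree}}

Let $n=\lceil\log_{4/3}(2\Delta/\epsilon)\rceil$,
$\eta=\epsilon/(24\sqrt d\,4^n\Delta)$, and $R_i=2^iD$. We construct points
$\bz_0=\bw_1,\bz_1,\ldots,\bz_n$ with $\norm{\bz_i-\bw^*}_\infty\le R_i$.

Given $\bz_i$, put $A_i=\mu_0R_i$ in the Lipschitz case, and
$A_i=3\sqrt d\,\mu_1R_i^2$ in the smooth case. In both cases
$A_i\le3\sqrt d\,4^n\Delta$, and
\[
F(\bu)=\frac{f(\bz_i+R_i\bu)-f(\bz_i)}{A_i}
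\]
satisfies the assumptions of Proposition~\ref{prop:main} and is minimized within
$[-1,1]^d$. Let $\by$ be the output of the proposition, and set
$\bz_{i+1}=\bz_i+R_i\by$. Then $\norm{\bz_{i+1}-\bw^*}_\infty\le R_{i+1}$, and since
$A_i\eta\le\epsilon/8$,
\[
f(\bz_{i+1})-f(\bw^*)\le\frac34\big(f(\bz_i)-f(\bw^*)\big)+\frac\epsilon8 .
\]
As $f(\bz_0)-f(\bw^*)\le\Delta$, we get
$f(\bz_n)-f(\bw^*)\le(3/4)^n\Delta+\epsilon/2\le\epsilon$. Both $n$ and
$\log(d/\eta)$ are $\Ocal(\log(d\Delta/\epsilon))$, which gives the stated number of
queries.

\end{document}
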